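\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fv}{\mathfrak v}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\im}{\operatorname{Im}}

\title{Semi-Homogeneous Convex Cones with a Triangular Group:\\ Barriers with Parameter Rank Plus One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
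G\"uler and Tun\c{c}el showed that the optimal barrier parameter of a homogeneous cone equals its rank. We prove a counterpart for semi-homogeneous cones in every dimension. If a triangular group of rank $r$ acts on a proper convex cone with orbits of codimension one, then the cone has a self-concordant barrier with parameter $r+1$, and none with parameter below $r$. The upper bound comes from a theorem on arbitrary proper cones in $\R^n$. We call a step of an invariant flag parabolic if the nilpotent infinitesimal automorphisms satisfy a certain rank condition there, and show that $m$ parabolic steps lower the universal bound $n$ on the optimal parameter to $n-m$. The barriers solve a Monge-Amp\`ere type equation in which the corresponding pivots of the Hessian carry a small weight. In dimension four we obtain explicit barriers with parameter $3$ on all semi-homogeneous cones of nonabelian type. They are optimal, with the possible exception of one family.
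\end{abstract}

\section{Introduction}

Every proper convex cone $K\subset\R^n$ carries a logarithmically homogeneous self-concordant barrier with parameter $n$. One such function is the canonical barrier \cite{HC,Fox}, defined by
\begin{equation}\label{eq:MA}
 \det F''=\e^{2F},\qquad F''\succ0,\qquad F|_{\partial K}=+\infty .
\end{equation}
Existence and uniqueness of the solution go back to Cheng and Yau \cite{CY80,CY82}. The iteration bound of an interior-point method is proportional to the square root of the barrier parameter \cite{NN}. One therefore wants to know the infimum $\nu(K)$ of all possible parameters.

On a cone with many automorphisms $\nu(K)$ can be much smaller than $n$. By Vinberg \cite{Vin}, every homogeneous cone has a triangular group of automorphisms acting simply transitively on its interior. G\"uler and Tun\c{c}el \cite{GT} showed that $\nu(K)$ is then the rank of this group.

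The next class is formed by the semi-homogeneous cones, whose generic orbits have codimension at most one. Hildebrand \cite{HA} classified them in dimension three. Valiakhmetov, Obzherin, Chernov, and Hildebrand \cite{VOCH} did so in dimension four, and proposed them for conic modeling because \eqref{eq:MA} becomes an ordinary differential equation (ODE) on them, see also \cite{VOCH2}. This use of symmetry makes the barrier easier to compute, but leaves its parameter equal to $n$. Smaller parameters are known for particular families, among them generalized power cones \cite{RX} and root-determinant cones \cite{CKV}. The optimal parameter of the three-dimensional power cone was found in \cite{ZFD}, and related lower bounds are given in \cite{PH}. We know of no earlier upper bound in terms of the rank that follows from a non-transitive symmetry group alone.

In this paper we use the automorphisms to change the equation. Gaussian elimination along an invariant flag writes $\det F''$ as a product of $n$ pivots. Some of the elimination directions are always tangent to orbits of unipotent automorphisms, and we call the corresponding steps parabolic. We prove the following.
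\begin{itemize}
\item The pivots at parabolic steps can be given an arbitrarily small exponent in \eqref{eq:MA}, and the equation still has a self-concordant solution. Hence $m$ parabolic steps give $\nu(K)\le n-m$.
\item If a triangular group of rank $r$ has orbits of codimension one, then some flag has $n-r-1$ parabolic steps, and $r\le\nu(K)\le r+1$.
\end{itemize}
The second result holds in every dimension and uses no classification of semi-homogeneous cones. The existence of a triangular group is a hypothesis. In dimension four it holds for all semi-homogeneous cones except the rotational-power cones.

The third derivative is estimated by a maximum principle, in the tradition of Calabi \cite{Cal}. At a maximum, the second-order condition says that a block Hankel matrix is positive semidefinite. As in Loewner's theory of monotone matrix functions \cite{Don}, this yields a rational Herglotz function, which models the Hessian along a line. The estimate then follows by counting negative pivots of the model.

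Section~\ref{sec:2} contains the definitions and Section~\ref{sec:3} the results. The third derivative is estimated in Section~\ref{sec:4}, and the barriers are constructed in Section~\ref{sec:5}. Section~\ref{sec:6} gives the lower bound, and Section~\ref{sec:7} treats orbits of codimension one. Two auxiliary lemmas are proved in the appendix.

\section{Triangular groups and notation}\label{sec:2}

Throughout, $K\subset V=\R^n$ is a proper cone, i.e., closed, convex, pointed, and with nonempty interior $K^\circ$. Its dual cone is $K^*$. Elements of $V^*$ are written as row vectors.

\begin{definition}[Barriers]
A \emph{barrier with parameter $\nu$} on $K$ is a smooth function $F:K^\circ\to\R$ with $F''\succ0$ which tends to $+\infty$ at $\partial K$, obeys $F(tx)=F(x)-\nu\log t$, and is self-concordant:
\begin{equation}\label{eq:sc}
 |F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad \|h\|_x^2=F''(x)[h,h].
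\end{equation}
The infimum of the parameters of all barriers on $K$ is denoted by $\nu(K)$.
\end{definition}

We use the following facts from \cite[Chapter 2]{NN}. The ellipsoid $\{y:\|y-x\|_x<1\}$ lies in $K^\circ$. We have $-F'(x)x=\nu$, and $\|h\|_x\le-F'(x)h$ for $h\in K$. The local norms of two barriers with parameters at most $n$ agree up to a factor depending only on $n$.

\begin{definition}[Triangular groups]
A \emph{triangular group} of $K$ is a connected Lie subgroup $G\subset\Aut(K)$ which contains the positive homotheties and preserves a complete flag $0=V_0\subset V_1\subset\dots\subset V_n=V$. Let $\fg$ be its Lie algebra and $\fu\subset\fg$ the ideal of nilpotent matrices. The \emph{rank} and the \emph{cohomogeneity} of $G$ are
\[
 r=\dim\fg-\dim\fu,\qquad c=n-\dim\fg .
\]
\end{definition}

For $x\in K^\circ$ and $p\in(K^*)^\circ$ there is a constant $C$ such that
\begin{equation}\label{eq:growth}
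 \|g\|\le C\,pgx\qquad\text{for all linear maps $g$ with }gK\subset K .
\end{equation}
Elements of $\fg$ have real eigenvalues, so a nonzero one generates an unbounded group. Hence $A\mapsto Ax$ and $A\mapsto pA$ are injective on $\fg$, and all orbits in $K^\circ$ have codimension $c$. The orbits of $U=\exp\fu$ have codimension $r+c$. Note that $\fu V_j\subset V_{j-1}$.

\begin{definition}[Parabolic steps]
Fix a $G$-invariant complete flag. For $x\in V$ and $p\in V^*$ put
\[
 \fu_j(x,p)=\{A\in\fu:\ Ax\in V_j,\ \ pAV_{j-1}=0\}.
\]
The step $j$ is \emph{parabolic} if $\fu_j(x,p)\ne0$ for all $x,p$. We denote the set of parabolic steps by $J$ and put $m=|J|$.
\end{definition}

The condition says that certain minors vanish, so it suffices to check it on a nonempty open set of pairs $(x,p)$.

Choose a basis with $V_j=\Span(e_1,\dots,e_j)$. The \emph{pivot} $\pi_j(M)$ of a symmetric matrix $M$ is the quotient of its leading principal minors of orders $j$ and $j-1$. For $M\succ0$ let $b_1,\dots,b_n$ be the $M$-orthonormal basis obtained from $e_1,\dots,e_n$ by the Gram--Schmidt process. The derivative of $\log\pi_j$ at $M$ is the functional $\dot M\mapsto\dot M[b_j,b_j]$.

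If $F$ is $U$-invariant, $A\in\fu$, and $p=-F'(x)$, then differentiation gives
\begin{equation}\label{eq:inv}
 pAx=0,\qquad F''[Ax,\cdot\,]=pA,\qquad F'''[Ax,a,b]=-F''[Aa,b]-F''[a,Ab].
\end{equation}
Suppose $F''(x)\succ0$ and $j\in J$. For $0\ne A\in\fu_j(x,p)$, the second identity shows that $Ax$ is a nonzero multiple of $b_j$. Thus
\begin{equation}\label{eq:vertical}
 b_j\in\fu x\qquad(j\in J),
\end{equation}
and in particular $m\le\dim\fu$.

\section{The bounds}\label{sec:3}

For $0\le\varepsilon\le1$ put $w_j=\varepsilon$ if $j\in J$ and $w_j=1$ otherwise. We replace \eqref{eq:MA} by
\begin{equation}\label{eq:E}
 \sum_{j=1}^nw_j\log\pi_j(F'')=2F,
\end{equation}
and look for solutions with the symmetry
\begin{equation}\label{eq:equiv}
 F(gx)=F(x)-\sum_{j=1}^nw_j\log g_{jj}\qquad(g\in G).
\end{equation}

\begin{theorem}[Removal of parabolic steps]\label{thm:main}
Let $G$ be a triangular group of a proper cone $K\subset\R^n$, and fix an invariant flag with $m$ parabolic steps. For every $\varepsilon\in(0,1]$ there is a barrier $F_\varepsilon$ with parameter $n-m+\varepsilon m$ which satisfies \eqref{eq:E} and \eqref{eq:equiv}. We have
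\[
 r\le\nu(K)\le n-m .
\]
If $m=\dim\fu$, then such a barrier exists also for $\varepsilon=0$, and its parameter is $r+c$.
\end{theorem}

\begin{theorem}[Semi-homogeneous cones]\label{thm:semi}
Let $G$ be a triangular group of a proper cone $K$, with rank $r$ and cohomogeneity $c\le1$. Then some invariant flag has $m=\dim\fu$. Consequently $K$ has a barrier with parameter $r+c$ which is $G$-invariant up to additive constants, and
\[
 r\le\nu(K)\le r+c .
\]
\end{theorem}

The case $c=0$ is the theorem of \cite{GT}. For $c=1$, relation \eqref{eq:equiv} reduces \eqref{eq:E} to an ODE. The next result often identifies the solution directly.

\begin{theorem}[Explicit form]\label{thm:explicit}
In the setting of Theorem~\ref{thm:main}, put $\Sigma=\Span(e_j:j\notin J)$ and $W=\Span(e_j:j\in J)$. Suppose that $m=\dim\fu$ and $\fu\Sigma\subset W$. Then every $U$-orbit in $K^\circ$ meets $\Sigma$, and $F_0$ is the $U$-invariant extension of the canonical barrier of $K\cap\Sigma$.
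\end{theorem}

We apply this to the cones of \cite{VOCH}, using the names and the coordinates $(x,y,z,w)$ of that paper. All cones of nonabelian type are invariant under the flow of the matrix $N$ with $Ne_z=e_y$, $Ne_y=e_x$, $Ne_x=Ne_w=0$. For the ordered basis $e_x,e_w,e_y,e_z$ the third step is parabolic. Hence
\begin{equation}\label{eq:4d}
 F_0(x,y,z,w)=F_\Sigma\Bigl(x-\frac{y^2}{2z},\,z,\,w\Bigr)
\end{equation}
is a barrier with parameter $3$, where $F_\Sigma$ is the canonical barrier of the section $y=0$. In the same way $F_\Sigma(x+w^2/z,y,z)$ is a barrier on $K_{\mathrm{par}}$, with the section $w=0$.

The sections are listed in Table~\ref{tab}. They are three-dimensional semi-homogeneous cones, whose canonical barriers are computed in \cite{HA}. Except in the last row, the section has a two-dimensional face. Then $\nu(K)\ge\nu(K\cap\Sigma)\ge3$ by Lemma~\ref{lem:lower} below. In particular, the bound $r+1$ in Theorem~\ref{thm:semi} cannot be lowered. For some entries, such as the cylindrical wedge $K^N_{0,1,1}$, the value $3$ also follows from the barrier calculus of \cite[Chapter 5]{NN}.

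\begin{table}[ht]
\caption{Four-dimensional cones with a triangular group of rank $2$ and cohomogeneity $1$. Here $\mu=(2x)^{\gamma/2}z^{1-\gamma/2}$ with $x,z>0$.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
family & interior of the section & $\nu(K)$\\
\midrule
$K_{\mathrm{par}}$ & $z>0$, $y>z\e^{x/z}$ & $3$\\
$K^N_{\log}$ & $x,z>0$, $w<z\log(2x/z)$ & $3$\\
$K^N_{\log,2}$ & $z,w>0$, $x>w\log(w/z)$ & $3$\\
$K^N_{0,1,1}$ & $x>0$, $|w|<z$ & $3$\\
$K^N_{2,1,1}$ & $z>0$, $|w|<2x$ & $3$\\
$K^N_{\mathrm{mix},\gamma}$, $\gamma<0$ & $w>\mu$ & $3$\\
$K^N_{\mathrm{ext},\gamma}$, $\gamma>2$ & $z,w>0$, $-2x<w^{2/\gamma}z^{1-2/\gamma}$ & $3$\\
$K^N_{\gamma,0,1}$ and $K^N_{\gamma,1,\infty}$, $0<\gamma<2$ & $0<w<\mu$ and $w>-\mu$, respectively & $3$\\
$K^N_{\gamma,\alpha,1}$, $0<\gamma<2$, $0<\alpha\le1$ & $-\alpha\mu<w<\mu$ & between $2$ and $3$\\
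\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main} also applies in large cohomogeneity. The following example is proved in Section~\ref{sec:jumps}.

\begin{corollary}[Cones of matrices]\label{cor:matrix}
Let $K$ be a proper cone of triples $(X,Y,z)$, where $X$ is a symmetric $d\times d$ matrix, $Y\in\R^{d\times l}$, and $z\in\R^q$. Suppose that $K$ is invariant under $(X,Y,z)\mapsto(gXg^T,gY,z)$ for all lower triangular $g$ with unit diagonal. Then $K$ has a barrier with parameter $d+dl+q$.
\end{corollary}

\section{The third derivative estimate}\label{sec:4}

\subsection{Three tools}

\begin{lemma}[Products of parabolic generators]\label{lem:prod}
Let $x,x'\in K^\circ$, $p,p'\in(K^*)^\circ$, $A\in\fu_j(x,p)$, and $A'\in\fu_j(x',p')$. Then $A'A^2=A^2A'=0$.
\end{lemma}

\begin{proof}
We have $A^ix\in V_{j-1}$ for $i\ge2$, and hence $pA^ix=0$ for $i\ge3$. By \eqref{eq:growth}, $\|\e^{tA}\|=O(t^2)$. Thus $A^3=0$, and $A^2=\lim_{t\to\infty}2t^{-2}\e^{tA}$ maps $K$ into $K$. Since $A^2x\in V_{j-1}$, the function $p'\e^{tA'}A^2x$ is constant in $t$. By \eqref{eq:growth} the polynomial $\e^{tA'}A^2$ is bounded, so $A'A^2=0$. The same argument for $K^*$ and the dual flag gives $A^2A'=0$.
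\end{proof}

\begin{lemma}[Zeros of a cubic form]\label{lem:cubic}
Let $C$ be a symmetric trilinear form on a Euclidean space with $|C[h,h,h]|\le2|h|^3$. Let $v$ be a unit vector with $C[v,v,v]=-2$. If $C[k,k,k]=0$, then $|k|^2+C[v,k,k]\ge0$.
\end{lemma}

\begin{proof}
The vector $v$ minimizes the cubic form on the unit sphere, so $C[v,v,\cdot\,]=-2\langle v,\cdot\,\rangle$. If $k\perp v$, the claim is the second-order condition at this minimum. Otherwise put $s=-2\langle v,k\rangle/|k|^2\ne0$. Then $|v+sk|=1$, and the value of the cubic form at $v+sk$ is $-2+3s^2(|k|^2+C[v,k,k])$. This value is at least $-2$.
\end{proof}

We call a symmetric matrix $R(t)$ of real rational functions \emph{Herglotz} if $\im R(t)\succeq0$ for $\im t>0$. Let $\ind$ denote the number of negative eigenvalues. For a function $h$ defined near $t=0$ put
\[
 \cI(h)=-3h''(0)-h'''(0),\qquad\text{so that}\qquad \cI(\log(1+t))=1 .
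\]

\begin{lemma}[Counting negative eigenvalues]\label{lem:herglotz}
If $R$ is Herglotz and $R(0)=I$, then
\[
 \cI(\log\det R)=\int_\R6s(1-s)\,\ind R(-1/s)\,ds .
\]
\end{lemma}

\begin{proof}
The function $R(-1/z)$ is Herglotz and equals $I$ at infinity. The exponential representation of matrix Herglotz functions \cite[Section 5]{GeTs} states that it is invertible for $\im z>0$, and that
\[
 \log\det R(-1/z)=\int_\R\frac{\ind R(-1/s)}{s-z}\,ds .
\]
Indeed, the imaginary part of the left-hand side is the sum of the arguments of the eigenvalues, taken in $[0,\pi]$, and has boundary values $\pi\ind R(-1/s)$. The integrand has compact support. For $z=-1/t$ the kernel equals $t/(1+st)$, and $\cI(t/(1+st))=6s(1-s)$.
\end{proof}

\subsection{The maximum principle}

Let $F_1$ be the canonical barrier of $K$. We call a smooth function $F$ on $K^\circ$ \emph{tame} if $F''$ lies between two positive multiples of $F_1''$, and each derivative of $F$ of order at least one is bounded on $K^\circ$ in the local norm of $F_1$.

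\begin{proposition}[A priori estimate]\label{prop:estimate}
Let $0<\varepsilon\le1$. Every tame solution of \eqref{eq:E} and \eqref{eq:equiv} satisfies \eqref{eq:sc}.
\end{proposition}

\begin{proof}
Put $\nu=\sum_jw_j$, and let $\lambda\in(0,\infty)$ be the supremum of $-F'''(x)[h,h,h]/(2\|h\|_x^3)$. We must show that $\lambda\le1$.

\smallskip\noindent\textbf{Step 1: passage to a maximum.}
Take a maximizing sequence $(x_i,v_i)$. For each $i$ make a linear change of coordinates which preserves the flag and turns $\lambda^2F''(x_i)$ into $I$. This changes \eqref{eq:E} only by an additive constant. Normalize $|v_i|=1$, and note that $|x_i|^2=\lambda^2\nu$.

Pass to a subsequence along which $x_i\to x$ and $v_i\to v$. By tameness we may assume that the functions $\lambda^2(F-F(x_i))$ converge smoothly on a ball around $x$ to a function $f$. We may also assume that the conjugates $\fu^{(i)}$ of $\fu$ converge to a space $\fv$ of strictly triangular matrices. Then $f''(x)=I$, the identities \eqref{eq:inv} hold for $f$ and $\fv$, and
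\begin{equation}\label{eq:limit}
 \sum_jw_j\log\pi_j(f'')=2\lambda^{-2}f+\text{const}.
\end{equation}
Moreover, the function
\[
 \Theta(y,h)=f'''(y)[h,h,h]+2f''(y)[h,h]^{3/2}
\]
is nonnegative and vanishes at $(x,v)$. In the rest of the proof $\langle\cdot,\cdot\rangle$ is the standard scalar product, extended bilinearly to $\mathbb C^n$.

\smallskip\noindent\textbf{Step 2: a rational model of the Hessian.}
Let $H_i$ be the $i$-th derivative of $f''(x+tv)$ at $t=0$. The first-order conditions for $\Theta$ read
\begin{equation}\label{eq:first}
 H_1v=-2v,\qquad H_2v=6v .
\end{equation}
Expand
\[
 (1+t)f''(x+tv)=\frac{vv^T}{1+t}+R_0+R_1t+R_2t^2+R_3t^3+O(t^4).
\]
Then $R_0=I-vv^T$ and
\[
 R_1=H_1+I+vv^T,\qquad R_2=\tfrac12H_2+H_1-vv^T,\qquad R_3=\tfrac16H_3+\tfrac12H_2+vv^T .
\]
The second derivative of $\Theta$ at $(x,v)$ in a direction $(a,\xi)$ is
\[
 H_3[a,a]+6H_2[a,\xi]+6H_1[\xi,\xi]+3H_2[a,a]+12H_1[a,\xi]+6|\xi|^2+6\langle v,\xi-a\rangle^2 .
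\]
After division by $6$, its nonnegativity becomes
\begin{equation}\label{eq:hankel}
 R_3[a,a]+2R_2[a,\xi]+R_1[\xi,\xi]\ge0 .
\end{equation}
Hence $R_1\succeq0$ and $\ker R_1\subset\ker R_2$. Also $R_1v=0$ by \eqref{eq:first}. Simultaneous diagonalization gives linearly independent vectors $u_i\perp v$ and real numbers $\alpha_i$ such that
\[
 R_1=\sum_iu_iu_i^T,\qquad R_2=-\sum_i\alpha_iu_iu_i^T,\qquad R_3=\sum_i\alpha_i^2u_iu_i^T+S .
\]
Choosing $\xi$ in \eqref{eq:hankel} with $\langle u_i,\xi\rangle=\alpha_i\langle u_i,a\rangle$ shows that $S\succeq0$. Define
\[
 R(t)=R_0+\sum_i\frac{t}{1+\alpha_it}\,u_iu_i^T,\qquad M(t)=\frac{vv^T}{1+t}+R(t).
\]
Regarded as a matrix on $v^\perp$, the function $R$ is Herglotz with $R(0)=I$. By construction,
\begin{equation}\label{eq:model}
 (1+t)f''(x+tv)=M(t)+St^3+O(t^4).
\end{equation}

Put $p=-f'(x)$, $x(t)=x+tv$, and $p(t)=(1+t)p-tv^T$. By \eqref{eq:first}, we have $-(1+t)f'(x(t))=p(t)+O(t^4)$. Let $A\in\fv$. The first identity in \eqref{eq:inv} shows that the quadratic polynomial $p(t)Ax(t)$ vanishes. Its coefficients give $\langle v,Ax\rangle=pAv=\langle v,Av\rangle$. The second identity gives
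\[
 M(t)Ax(t)=(p(t)A)^T+O(t^3).
\]
The coefficient of $t^2$ here is $R_2Ax+R_1Av=0$, so $\langle u_i,Av\rangle=\alpha_i\langle u_i,Ax\rangle$. Therefore
\begin{equation}\label{eq:factor}
 \langle v,Ax(t)\rangle=(1+t)\langle v,Ax\rangle,\qquad \langle u_i,Ax(t)\rangle=(1+\alpha_it)\langle u_i,Ax\rangle .
\end{equation}
It follows that $M(t)Ax(t)$ is affine in $t$, and we obtain the exact identity
\begin{equation}\label{eq:pencil}
 M(t)Ax(t)=(p(t)A)^T\qquad(A\in\fv).
\end{equation}

\smallskip\noindent\textbf{Step 3: the parabolic pivots of $M$ are Herglotz.}
Fix $j\in J$. The spaces $\fv_j(x(t),p(t))$ are nonzero, because this property passes to the limit. At $t=0$, every element $A$ of this space has $Ax\in\R e_j$ by \eqref{eq:inv}. If $Ax=0$, then the third identity in \eqref{eq:inv} makes $A$ skew-symmetric, and hence zero. So for small real $t$ the space is a line. It is spanned by a matrix $A(t)$, rational in $t$, with
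\begin{equation}\label{eq:At}
 A(t)x(t)\in e_j+V_{j-1},\qquad p(t)A(t)V_{j-1}=0 .
\end{equation}

This line is the limit of the lines $\fu^{(i)}_j(x(t),p(t))$. For small $t$ and large $i$ the point $x(t)$ is interior to the transformed cone. The covector $p(t)$ is interior to its dual, since by the inverse function theorem it is a value of the transformed map $-\lambda^2F'$. Lemma~\ref{lem:prod} therefore gives
\[
 A(s)A(t)^2=A(t)^2A(s)=0
\]
for small real $s,t$. By rationality, these identities and \eqref{eq:At} hold for all complex $s,t$ outside a finite set.

Put $k(t)=A(t)x$. From \eqref{eq:inv} we get
\[
 f'''(x)[k(t),k(t),k(s)]=-pA(s)A(t)^2x-pA(t)^2A(s)x=0 .
\]
Taking $s=t$ and $s=\bar t$, we see that $f'''(x)$ vanishes on the complex span of $k(t)$ and $\overline{k(t)}$. By Lemma~\ref{lem:cubic}, the form $D=I+H_1=R_1-vv^T$ is nonnegative on the real and imaginary parts of $k(t)$.

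Write $q_j(t)=\pi_j(M(t))$. By \eqref{eq:pencil} and \eqref{eq:At}, the first $j-1$ coordinates of $M(s)A(s)x(s)$ vanish, and its $j$-th coordinate is $q_j(s)$. Hence its product with $A(t)x(t)$ equals $q_j(s)$. Using the symmetry of $M$ and then \eqref{eq:factor}, we find
\[
 q_j(s)-q_j(t)=\bigl\langle(M(s)-M(t))A(s)x(s),\,A(t)x(t)\bigr\rangle=(s-t)\,D[k(s),k(t)].
\]
For $s=\bar t$ this yields $\im q_j(t)\ge0$ whenever $\im t>0$. Thus $q_j$ is Herglotz.

\smallskip\noindent\textbf{Step 4: counting signs.}
Let $J'\subset J$. We have $\prod_jq_j=\det M=(1+t)^{-1}\det R$. By Lemma~\ref{lem:herglotz},
\[
 \sum_{j\notin J'}\cI(\log q_j)=-1+\int_\R6s(1-s)\,\iota(-1/s)\,ds,
 \qquad \iota=\ind R-\sum_{j\in J'}\ind q_j .
\]
For almost all real $t=-1/s$, the signs of the pivots $q_j(t)$ give the signature of $M(t)$.

If $s\notin[0,1]$, then $1+t>0$, and $M(t)$ has $\ind R(t)$ negative pivots. So $\iota\ge0$, while the weight $6s(1-s)$ is negative. If $s\in(0,1)$, then $1+t<0$, and $M(t)$ has $n-1-\ind R(t)$ positive pivots. So $\iota\le n-1-|J'|$, while the weight is positive and has integral one. Therefore
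\[
 \sum_{j\notin J'}\cI(\log q_j)\le n-|J'|-2 .
\]
Adding the cases $J'=\emptyset$ and $J'=J$ with coefficients $\varepsilon$ and $1-\varepsilon$ gives $\sum_jw_j\cI(\log q_j)\le\nu-2$.

Finally, apply $\cI$ to \eqref{eq:limit} along the line $x(t)$. We have $\cI(f(x(t)))=-3+2=-1$. With \eqref{eq:model} we obtain
\[
 \nu-2\lambda^{-2}=\sum_jw_j\bigl(\cI(\log q_j)-6S_{jj}\bigr)\le\nu-2 .
\]
Hence $\lambda\le1$.
\end{proof}

\section{Construction of the barriers}\label{sec:5}

We use the continuity method, as Cheng and Yau do in \cite{CY80}. Around each $x\in K^\circ$ take an affine chart whose linear part preserves the flag and in which $F_1''(x)=I$. Restrict it to the ball of radius $1/2$. Let $\cB^l$ be the Banach space of functions $\psi$ on $K^\circ$ whose differential is bounded in $C^{l-1,1/2}$, uniformly over these charts. The norm is this bound plus $|\psi(x_*)|$, for a fixed $x_*\in K^\circ$. Let $\cB^l_G$ be the closed subspace of those $\psi$ for which $\psi\circ g-\psi$ is constant for each $g\in G$.

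We record two observations. First, let $F$ solve \eqref{eq:E}, and let $F\circ g-F$ be constant for each $g\in G$. Then $g^TF''(gx)g=F''(x)$, and comparing pivots gives \eqref{eq:equiv}. In particular, $F(tx)=F(x)-\sum_jw_j\log t$.

Second, let $F$ satisfy \eqref{eq:sc}. Integration along a segment gives
\[
 F(y)\ge F(x)+F'(x)(y-x)+\log(1+\|y-x\|_y)-1 .
\]
If $F''$ is bounded below by a positive multiple of $F_1''$, then $\|y-x\|_y\to\infty$ as $y$ tends to a boundary point. So $F$ tends to $+\infty$ at $\partial K$.

\begin{proof}[Proof of the existence statements in Theorem~\ref{thm:main}]
Let $\mathcal E$ be the set of $\varepsilon\in(0,1]$ for which some barrier satisfies \eqref{eq:E} and \eqref{eq:equiv}. The canonical barrier shows that $1\in\mathcal E$.

\smallskip\noindent\textbf{Closedness.}
All these barriers have parameter at most $n$. In the charts their gradients are therefore bounded, and their Hessians are bounded above and below and are Lipschitz, with constants depending only on $n$. Their values are determined by their Hessians through \eqref{eq:E}. The linearization of the left-hand side of \eqref{eq:E} is
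\begin{equation}\label{eq:L}
 L\psi=\sum_jw_j\,\psi''[b_j,b_j].
\end{equation}
It is uniformly elliptic when $\varepsilon$ is bounded away from zero. Differentiating \eqref{eq:E} and applying interior Schauder estimates bounds all higher derivatives. So the barriers are tame, locally uniformly in $\varepsilon>0$. The Arzel\`a--Ascoli theorem and the second observation show that $\mathcal E$ is closed in $(0,1]$.

\smallskip\noindent\textbf{Openness.}
Let $F$ be a barrier belonging to some value in $\mathcal E$. Since $F$ is tame, $F$ and the functions $\log\pi_j(F'')$ lie in $\cB^1_G$. The map
\[
 (\varepsilon,\psi)\longmapsto\sum_jw_j\log\pi_j(F''+\psi'')-2(F+\psi)\in\cB^1_G
\]
is smooth for small $\psi\in\cB^3_G$. At the given solution its derivative in $\psi$ is $L-2$, which is an isomorphism by Lemma~\ref{lem:linear} in the appendix. The implicit function theorem yields solutions $F+\psi$ of \eqref{eq:E} for all nearby $\varepsilon$. They satisfy \eqref{eq:equiv} by the first observation, and are tame by Schauder estimates. By Proposition~\ref{prop:estimate} and the second observation they are barriers. Hence $\mathcal E=(0,1]$.

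\smallskip\noindent\textbf{The value $\varepsilon=0$.}
Along a sequence $\varepsilon\to0$ the barriers converge locally in $C^2$ to a $C^{2,1}$ solution $F_0$ of \eqref{eq:E} and \eqref{eq:equiv}. Its Hessian is comparable to $F_1''$. Along every line, the second derivative raised to the power $-1/2$ is $1$-Lipschitz, which for a smooth function is \eqref{eq:sc}. It remains to prove that $F_0$ is smooth when $m=\dim\fu$.

In that case \eqref{eq:vertical} gives $\fu x=\Span(b_j:j\in J)$ for all $x\in K^\circ$. This space is complementary to $\Sigma=\Span(e_j:j\notin J)$. For $j\in J$, the flow of a matrix $A\in\fu$ with $Ax=b_j$ changes the $j$-th coordinate of $x$ at a constant nonzero rate and fixes the later coordinates. Cancelling the coordinates $j\in J$ in decreasing order moves $x$ into $\Sigma$.

Near a point of $\Sigma\cap K^\circ$ we can write $F_0=f\circ P$, where $f=F_0|_\Sigma$ and $P$ is the smooth projection to $\Sigma$ along the $U$-orbits. Then \eqref{eq:E} is a second-order equation for $f$. It is elliptic, because $P'$ maps the vectors $b_j$, $j\notin J$, to a basis of $\Sigma$. Hence $f$ and $F_0$ are smooth.
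\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We have just seen that every $U$-orbit in $K^\circ$ meets $\Sigma$. At $x\in\Sigma\cap K^\circ$ we have $\fu x=W$. By \eqref{eq:inv}, $F_0'(x)$ vanishes on $W$, and $F_0''(x)[Ax,h]=-F_0'(x)Ah=0$ for $h\in\Sigma$. Thus $F_0''(x)$ is block diagonal with respect to $\Sigma\oplus W$. The product of its pivots with $j\notin J$ is then the Hessian determinant of $F_0|_\Sigma$. So $F_0|_\Sigma$ solves \eqref{eq:MA} on $K\cap\Sigma$.
\end{proof}

\section{Splitting along a face}\label{sec:6}

Let $K_b$ be an exposed face of $K$, different from $0$ and $K$. Put
\[
 B=\Span K_b,\qquad T=(K^*\cap B^\perp)^\perp,\qquad Y=T/B .
\]
Then $K\cap T=K_b$. The closure $K_t$ of the image of $K$ in $V/T$ is a proper cone, with dual $K^*\cap B^\perp$. The subscripts stand for bottom and top. Passing to $K^*$ replaces $(B,T)$ by $(T^\perp,B^\perp)$ and interchanges bottom and top.

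If $n\ge2$, the face can be chosen $G$-invariant. Take the smallest member of the dual flag that meets $K^*\setminus\{0\}$. Its intersection with $K^*$ has a compact base parallel to the preceding member. The group acts affinely on this base and fixes its centroid $\ell$. If $\ell\in\partial K^*$, take $K_b=K\cap\ker\ell$. Otherwise the injectivity of $A\mapsto\ell A$ shows that $G$ consists of homotheties, and any exposed face will do.

For an invariant face, let $\fg_b$ and $\fg_t$ be the images of $\fg$ in $\mathfrak{gl}(B)$ and $\mathfrak{gl}(V/T)$. They belong to triangular groups of $K_b$ and $K_t$. We define $\fu_b,r_b,c_b$ and $\fu_t,r_t,c_t$ accordingly.

An element of $\fg$ which is nilpotent on $B$ and on $V/T$ is nilpotent. Otherwise the Perron--Frobenius theorem for cones \cite{Van} gives it an eigenvector in $K$ with nonzero eigenvalue. This vector would lie in $K\cap T\subset B$, a contradiction. In particular, $r\le r_b+r_t$.

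Let $\rho(K)$ be the largest integer $\rho$ with the following property. For every $\delta>0$ there are $y_1,\dots,y_\rho\in K$ and $\ell_1,\dots,\ell_\rho\in K^*$ with $\ell_iy_i=1$ and $\ell_iy_j\le\delta$ for $i\ne j$. By perturbation, all these vectors may be taken interior. The first inequality below is a form of the standard lower bound \cite[Theorem 4.3.1]{Nes}.

\begin{lemma}[Lower bound]\label{lem:lower}
We have $\nu(K)\ge\rho(K)$. For every exposed face as above, $\rho(K)\ge\rho(K_b)+\rho(K_t)$. Consequently $\nu(K)\ge r$.
\end{lemma}

\begin{proof}
Let $F$ be a barrier with parameter $\nu$, and put $x=\sum_iy_i\in K^\circ$. Since $x-y_i/\|y_i\|_x\in K$, we have $\|y_i\|_x\ge1/\ell_ix$. Hence
\[
 \nu=-\sum_iF'(x)y_i\ge\sum_i\|y_i\|_x\ge\frac{\rho}{1+\rho\delta}.
\]
This proves the first claim.

Now take interior systems for $K_b$ and $K_t$. Interior points of $K_b^*$ extend to elements of $K^*$, and interior points of $K_t$ lift to elements of $K$. The functionals of the second system vanish on the vectors of the first. Multiply the vectors of the second system by a small positive number, and divide its functionals by the same number. The union is then a system for $K$. The last claim follows by induction on $n$, using an invariant face.
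\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{The semi-homogeneous case}\label{sec:7}

\subsection{Jump sets}\label{sec:jumps}

For an invariant flag, $x\in V$, and $p\in V^*$ put
\begin{align*}
 J(x)&=\{j:\ Ax\in V_j\setminus V_{j-1}\text{ for some }A\in\fu\},\\
 J^*(p)&=\{j:\ pAV_{j-1}=0\ne pAV_j\text{ for some }A\in\fu\}.
\end{align*}
These sets are constant on $G$-orbits. They have $\dim\fu x$ and $\dim p\fu$ elements, respectively. For interior $x$ and $p$, both numbers equal $\dim\fu$.

\begin{lemma}[Criteria]\label{lem:jumps}
\emph{(a)} Suppose that $J(x)=J^*(p)=J_0$ on a nonempty open set of pairs, where $|J_0|=\dim\fu$. Then $J=J_0$.

\emph{(b)} If some $\ell\in K^*$ vanishes on $V_{j-1}$ but not on $V_j$, then $j\notin J(x)$ for all $x\in K$. If $K$ meets $V_j\setminus V_{j-1}$, then $j\notin J^*(p)$ for all $p\in K^*$.
\end{lemma}

\begin{proof}
(a) The subspaces $\{A:Ax\in V_j\}$ and $\{A:pAV_{j-1}=0\}$ of $\fu$ have dimensions $|J_0\cap[1,j]|$ and $|J_0\cap[j,n]|$. For $j\in J_0$ these add up to $\dim\fu+1$, so $j\in J$. Now use $|J|\le\dim\fu$.

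(b) If $Ax\in V_j\setminus V_{j-1}$, then $\ell\e^{tA}x$ is a nonconstant affine function of $t$. It cannot be nonnegative. The second claim is dual.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
Let $G$ be generated by the given maps and the homotheties. Assign the degree $i+j$ to the entry $X_{ij}$, the degree $2i$ to the $i$-th row of $Y$, and the degree $0$ to $z$. Ordering the coordinates by decreasing degree gives an invariant flag.

Let $E_{ji}$, $j>i$, be a matrix unit. Suppose the matrix parts of $x$ and $p$ are diagonal and positive definite. Then $E_{ji}x$ has a nonzero component at $X_{ij}$, and its other components have degree $2j>i+j$. Likewise $pE_{ji}$ has a nonzero component at $X_{ij}$, and its other components have degree $2i<i+j$. So $J(x)$ and $J^*(p)$ both consist of the off-diagonal positions of $X$. The $U$-translates of such $x$, and those of such $p$, form open sets. Lemma~\ref{lem:jumps}(a) and Theorem~\ref{thm:main} give the result.
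\end{proof}

\subsection{Reduction to two cases}

We now prove Theorem~\ref{thm:semi}. By Lemma~\ref{lem:jumps}(a), it suffices to find an invariant flag with
\begin{equation}\label{eq:balanced}
 J(x)=J^*(p)\qquad\text{for all }x\in K^\circ,\ p\in(K^*)^\circ .
\end{equation}
We argue by induction on $n$, the case $n=1$ being trivial. Fix an invariant face as in Section~\ref{sec:6}. All flags below pass through $B$ and $T$.

Let $\fn\subset\fu$ be the kernel of $\fg\to\fg_b\oplus\fg_t$. For $x\in K^\circ$, the map $\fn\to Y$, $A\mapsto Ax\bmod B$, is injective. Indeed, $Ax\in B$ implies $A^2x=0$, so that $x+\R Ax\subset K$ and $A=0$. Dually, $A\mapsto pA|_T\in Y^*$ is injective for $p\in(K^*)^\circ$. Counting dimensions gives
\begin{equation}\label{eq:count}
 c=c_b+c_t+c_Y+c_*,\qquad c_Y=\dim Y-\dim\fn,\qquad c_*=\dim(\fg_b\oplus\fg_t)-\dim(\fg/\fn).
\end{equation}
All four summands are nonnegative. Since $c\le1$, either $c_Y=c_*=0$, or $c_Y+c_*=1$ and $c_b=c_t=0$.

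\begin{lemma}[Grading]\label{lem:grading}
Let $c\le1$ and $c_*=0$. Then $Y$ and $V/T$ can be identified with subspaces $Y$ and $Z$ of $V$, and $\fg_b\oplus\fg_t$ with a subalgebra of $\fg$ complementary to $\fn$, such that the following hold.
\begin{itemize}
\item $V=B\oplus Y\oplus Z$ and $T=B\oplus Y$. The projections onto $B$ and $Z$ map $K$ into $K$.
\item $\fg_b\oplus\fg_t$ preserves the three summands, and $\fg_bZ=\fg_tB=0$.
\item $\fn Z\subset Y$ and $\fn Y\subset B$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $H\in\fg$ which is the identity on $B$ and zero on $V/T$. We call the eigenvalues of $H$ and of $\operatorname{ad}H$ weights. The limit $P=\lim_{t\to\infty}\e^{-tH}/\|\e^{-tH}\|$ maps $K$ into $K$. Its image consists of eigenvectors for the smallest weight, which is at most zero.

If that weight were negative, or had a nontrivial Jordan block, then $PK\subset K\cap T\subset B$. This is impossible, since $H=I$ on $B$. So $P$ is a positive multiple of the spectral projection onto $Z=\ker H$. For $\ell\in K^*$, the functional $\ell P\in K^*$ vanishes on $B$, and hence on $T$. Thus $V=T\oplus Z$. Dually, the largest weight is $1$, its generalized eigenspace is $B$, and the spectral projection onto $B$ maps $K$ into $K$. Let $Y$ be the sum of the generalized eigenspaces with weights in $(0,1)$.

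Take $x\in K^\circ$ and $p\in(K^*)^\circ$, and denote their components by subscripts. Then $x_B$ is a relative interior point of $K_b$. A functional in $K^*$ which vanishes at $x_B+x_Z$ vanishes on $T$, hence at $x$, and so is zero. Thus $x_B+x_Z$ is interior, and dually so is $p_B+p_Z$.

Let $0\ne A\in\fn$ with $[H,A]=\alpha A$. The polynomial $(p_B+p_Z)\e^{tA}(x_B+x_Z)$ is positive, and it is nonconstant by \eqref{eq:growth}. Its coefficient at $t^i$, $i\ge1$, is $p_BA^ix_Z/i!$, which vanishes unless $i\alpha=1$. Hence $\alpha=1/(2s)$ and $A^{2s}x_Z\ne0$ for some integer $s\ge1$.

It follows that $\fn x_Z\subset Y$ involves only weights $\le1/2$, and $p_B\fn\subset Y^*$ is supported on weights $\ge1/2$. Both spaces have codimension $c_Y\le1$. So the part of $Y$ with weights below $1/2$ has dimension at most one. This excludes $s\ge3$, because $Ax_Z$ and $A^2x_Z$ would be independent vectors in that part.

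Suppose that $s=2$. Then $A^3x_Z$ has weight $3/4$, so $\fn x_Z$ is the whole part of $Y$ with weights $\le1/2$. Hence $A^2x_Z=A'x_Z$ for some $A'\in\fn$ of generalized weight $1/2$. The commutator $[A,A']\in\fn$ has generalized weight $3/4$ and therefore vanishes. We obtain
\[
 0\le p_B\e^{A+tA'}x_Z=p_B\e^{A+tA^2}x_Z=\Bigl(\frac1{24}+\frac t2+\frac{t^2}2\Bigr)\,p_BA^4x_Z .
\]
Here $p_BA^4x_Z>0$, and the bracket is negative at $t=-1/2$. This is a contradiction.

Thus $1/2$ is the only weight on $\fn$. Apart from $1/2$, at most one weight occurs on $Y$, and it lies in $(0,1)$. This gives $\fn Z\subset Y$ and $\fn Y\subset B$. Finally $[H,\fg]\subset\fn$, so the generalized null space of $\operatorname{ad}H$ is a subalgebra complementary to $\fn$. It preserves $B,Y,Z$ and is isomorphic to $\fg_b\oplus\fg_t$.
\end{proof}

\subsection{The case $c_Y=c_*=0$}

Choose flags in $B$ and $V/T$ by the induction hypothesis, and take any invariant flag in $Y$. Let $x\in K^\circ$. Since $\fn x_Z=Y$, an element of $\exp\fn$ moves $x$ to a point with $x_Y=0$. At such a point
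\[
 \fu x=\fu_bx_B\oplus Y\oplus\fu_tx_Z .
\]
So $J(x)$ consists of the jump set of $K_b$, all steps in $Y$, and the jump set of $K_t$. By duality the same holds for $J^*(p)$. This proves \eqref{eq:balanced}.

\subsection{The case $c_Y+c_*=1$}

Now $K_b$ and $K_t$ are homogeneous. We first note that
\begin{equation}\label{eq:usplit}
 \fu/\fn=\fu_b\oplus\fu_t .
\end{equation}
This is clear if $c_*=0$. If $c_*=1$, then $\fg/\fn$ meets $\fg_b$ in an ideal of codimension one. This ideal contains $[\fg_b,\fg_b]$, which equals $\fu_b$ by Lemma~\ref{lem:vinberg} in the appendix. The same applies to $\fg_t$.

Let $x\in K^\circ$, and let $\tilde\fu_b$ be the preimage of $\fu_b\oplus0$ in $\fu$. It equals $\{A\in\fu:Ax\in T\}$. We claim that
\begin{equation}\label{eq:lift}
 \tilde\fu_bx+B=\fn x+B .
\end{equation}
If $c_Y=0$, both sides equal $T$. If $c_Y=1$, use Lemma~\ref{lem:grading}. The hyperplane $\fn x_Z\subset Y$ is $\fg_b$-invariant, so the nilpotent matrices in $\fu_b$ map $Y$ into it. This proves \eqref{eq:lift}. Consequently every element of $\fu_b$ has exactly one lift $A\in\tilde\fu_b$ with $Ax\in B$.

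\smallskip\noindent\textbf{Steps in $B$ and in $V/T$.}
In $B$ take the flag and the set $\Lambda$ from Lemma~\ref{lem:vinberg}. Both $J(x)$ and $J^*(p)$ contain exactly $\dim\fu_b=\dim B-|\Lambda|$ steps in $B$. So it suffices to show that both avoid $\Lambda$. For $J^*(p)$ this follows from Lemma~\ref{lem:jumps}(b).

Let $j\in\Lambda$. If $\fu_bV_j=0$, then $Ax\in V_j$ implies $A^2x=0$, and hence $A=0$. So $j\notin J(x)$. Otherwise take the matrix in $\fu_b$ provided by Lemma~\ref{lem:vinberg}, and lift it to $A$ with $Ax\in B$. Then $A^4x=0$. The positive polynomial $p\e^{tA}x$ has degree at most three, hence at most two. By \eqref{eq:growth}, $A^3=0$ and $A^2K\subset K$. The functional $pA^2\in K^*$ vanishes on $V_{j-1}$ but not on $V_j$. Again $j\notin J(x)$, by Lemma~\ref{lem:jumps}(b).

The same construction for $K^*$ gives a flag in $V/T$ on whose steps $J(x)$ and $J^*(p)$ agree.

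\smallskip\noindent\textbf{Steps in $Y$.}
If $c_Y=0$, all these steps belong to both jump sets, for any invariant flag. Let $c_Y=1$. Let $\xi(x)\in Y^*$ span the annihilator of $\fn x_Z$, and let $\eta(p)\in Y$ span the annihilator of $p_B\fn$. By \eqref{eq:lift}, $J(x)$ omits exactly one step in $Y$, the first one at which $\xi(x)$ is nonzero. Dually, $J^*(p)$ omits exactly the first step which contains $\eta(p)$.

For $0\ne A\in\fn$ we have $A^3=0$, and so $p_BA^2x_Z=pA^2x>0$ by \eqref{eq:growth}. Hence $\eta(p)\notin\fn x_Z$, that is, $\xi(x)\eta(p)\ne0$.

Let $G_b$ and $G_t$ be the commuting subgroups given by Lemma~\ref{lem:grading}. By homogeneity, $G_t$ permutes the lines $\R\xi(x)$ transitively, and it fixes each line $\R\eta(p)$. For $G_b$ the roles are reversed. Thus for fixed $\xi,\eta$ and for $g\in G_t$, $h\in G_b$, the number $\xi gh\eta$ is a function of $g$ times a function of $h$. So the pairing between $\Span\{\xi(x)\}$ and $\Span\{\eta(p)\}$ has rank one. The invariant subspaces
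\[
 Y_1=\bigcap_x\ker\xi(x),\qquad Y_2=Y_1+\Span\{\eta(p)\}
\]
therefore differ in dimension by one. For an invariant flag in $Y$ through $Y_1\subset Y_2$, both jump sets omit exactly this step. This proves \eqref{eq:balanced}, and with it Theorem~\ref{thm:semi}. \qed

\section{Conclusion}

We have shown that unipotent automorphisms lower the bound $n$ on the optimal barrier parameter by one for each parabolic step of an invariant flag. For cones with a triangular group of cohomogeneity one, this determines the optimal parameter to within one in every dimension. A barrier with parameter $r+1$ is given there by an ODE.

Two questions remain. We do not know whether $\nu(K)\le r+c$ for all triangular groups with $c\ge2$, since our proof requires $m=\dim\fu$. We have also not treated semi-homogeneous cones on which no triangular group has orbits of codimension one. In dimension four these are the rotational-power cones, which have a barrier with parameter $3$ by \cite{RX}.

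\appendix
\section{Auxiliary lemmas}

\subsection{The linearized equation}

\begin{lemma}[Invertibility]\label{lem:linear}
Let $\varepsilon>0$, let $F$ be a tame function satisfying \eqref{eq:equiv}, and let $L$ be given by \eqref{eq:L}. Then $L-2:\cB^3_G\to\cB^1_G$ is an isomorphism.
\end{lemma}

\begin{proof}
In the charts, $L$ is uniformly elliptic, and its coefficients are bounded together with their derivatives. We first show that $L-2:\cB^3\to\cB^1$ is bijective.

Let $L\psi=2\psi$ with $\psi\in\cB^3$. Then $\psi$ is bounded, because $L\psi$ is. The function $\theta(x)=F_1(x)-F_1(x_*)-F_1'(x_*)(x-x_*)$ is nonnegative, has compact sublevel sets in $K^\circ$, and satisfies $L\theta\le C$. At a maximum of $\psi-\delta\theta$ we have $2\psi=L\psi\le C\delta$. Letting $\delta\to0$ gives $\psi\le0$. The same holds for $-\psi$, so $\psi=0$.

Now let $h\in\cB^1$. The charts are uniformly comparable on overlaps. So there are a cover by charts with centers $x_i$ and bounded multiplicity, and a subordinate partition of unity $\chi_i$ with uniformly bounded derivatives. Put $\tilde h=\sum_ih(x_i)\chi_i$. Then $h-\tilde h$ is bounded, and so are all derivatives of $\tilde h$ of positive order. Hence $h_1=h-\tilde h+L\tilde h/2$ is bounded in $C^{1,1/2}$, uniformly over the charts.

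Solve $(L-2)\psi_1=h_1$ with zero boundary values on smooth domains exhausting $K^\circ$. The maximum principle bounds the solutions by $\sup|h_1|/2$. Interior Schauder estimates give a limit $\psi_1$ which is uniformly bounded in $C^{3,1/2}$. Then $\psi=\psi_1-\tilde h/2\in\cB^3$ solves $(L-2)\psi=h$.

The operator $L$ commutes with $G$. If $h\circ g-h$ equals a constant $a$, then $\psi\circ g-\psi+a/2$ lies in the kernel of $L-2$ and so vanishes. Thus $L-2$ maps $\cB^3_G$ bijectively onto $\cB^1_G$. The inverse is bounded by the open mapping theorem.
\end{proof}

\subsection{A flag for homogeneous cones}

\begin{lemma}[Homogeneous cones]\label{lem:vinberg}
Let $c=0$. Then $\fu=[\fg,\fg]$. Moreover, there are an invariant flag and a set $\Lambda$ of $r$ steps with the following properties. For each $j\in\Lambda$ there is a vector $E\in K\cap(V_j\setminus V_{j-1})$, and either $\fu V_j=0$, or some $A\in\fu$ satisfies
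\[
 A^3=0,\qquad A^2V_{j-1}=0,\qquad A^2E\ne0 .
\]
\end{lemma}

\begin{proof}
All orbits in $K^\circ$ are open, so $G$ is transitive. Transitive triangular groups are conjugate in $\Aut(K)$ \cite{Vin}. We may therefore use the following matrix form of Vinberg's description \cite{Ishi}. The space $V$ consists of symmetric block matrices with $r$ scalar diagonal blocks, and with off-diagonal blocks in certain linear spaces $\mathcal V_{li}$, $l>i$. The cone $K$ consists of the positive semidefinite matrices in $V$. The algebra $\fg$ consists of the maps $X\mapsto NX+XN^T$, where $N$ is lower triangular with blocks of the same kind. The ideal $\fu$ corresponds to matrices $N$ with zero diagonal, and so equals $[\fg,\fg]$.

Let $E_i\in K$ be the identity matrix in the $i$-th diagonal block. Begin the flag with those $E_i$ for which all $\mathcal V_{li}$ vanish. These vectors are annihilated by $\fu$. Continue with the columns $i=r,\dots,1$. In column $i$ take bases of $\mathcal V_{ri},\dots,\mathcal V_{i+1,i}$, and then $E_i$ unless it has been used already. This flag is invariant. Let $\Lambda$ consist of the steps at which the $E_i$ are added.

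Suppose that $\mathcal V_{li}\ne0$, and let $A\in\fu$ correspond to a nonzero $N$ supported in the block $(l,i)$. Then $N^2=0$. Hence $A^3=0$ and $A^2X=2NXN^T$. The last expression depends only on the $i$-th diagonal block of $X$, and is nonzero for $X=E_i$.
\end{proof}

\end{document}
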